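# A SHORT PROOF OF THE MANGASARIAN–PANG EXACT PENALTY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and Pang proved an exact penalty theorem for a feasible optimization problem whose penalized problems all attain their minima in one finite set. We derive the theorem from the pigeonhole principle and a single inequality. Under the same hypotheses, the argument shows that the original and penalized problems have identical solution sets for all large penalty parameters.

**Key words.** Exact penalty function, complementarity constraints, concave minimization

**AMS subject classifications.** 90C30, 90C33

**1. Introduction.** Exact penalization moves a difficult constraint into the objective function with a finite weight. A basic application is the mathematical program with linear complementarity constraints

$$
\begin{array}{ll}
\text{minimize} & f(x,y)\\
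\text{subject to} & (x,y)\in W,\quad w=q+Nx+My,\\
& y\ge 0,\quad w\ge 0,\quad y^Tw=0.
\end{array}\tag{1}
$$

The data are a function $f:\mathbb R^{n+m}\to\mathbb R$, a polyhedron $W\subseteq\mathbb R^{n+m}$, a vector $q\in\mathbb R^m$, and matrices $N\in\mathbb R^{m\times n}$ and $M\in\mathbb R^{m\times m}$. The difficult constraint is $y^Tw=0$.

To treat (1), Mangasarian and Pang [7, Theorem 2.1] considered an arbitrary feasible problem whose penalized problems all attain their minima in a fixed finite set. They showed that, for large parameters, every solution of the original problem solves the penalized one, and that the converse holds within the finite set. The unrestricted converse is known for several classes of feasible problems. Le Thi, Pham Dinh and Muu [6] obtained it for a concave objective and a nonnegative concave penalty on a polytope. Hu and Liu [5] obtained it for multi-affine objectives with complementarity constraints on a product of polytopes.

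Our purpose is to give a simpler proof of the general theorem of [7]. The proof follows one minimizer rather than the whole family of minimizers, and it yields the unrestricted converse with no further work. It appears in Section 2, along with the sources of its elementary ingredients. Section 3 applies the result to complementarity constraints.

**2. The General Theorem and Its Proof.** Let $S_1,S_2\subseteq\mathbb R^n$ and $\psi:S_1\to\mathbb R$. Let $\beta:S_1\to[0,\infty)$ vanish exactly on $S_1\cap S_2$. We compare

$$
\begin{array}{ll}
\text{minimize} & \psi(u)\\
\text{subject to} & u\in S_1\cap S_2
\end{array}\tag{2}
$$

with the following problem, where $\alpha>0$:

$$
\begin{array}{ll}
\text{minimize} & P_\alpha(u)\equiv\psi(u)+\alpha\beta(u)\\
\text{subject to} & u\in S_1.
\end{array}\tag{3}
$$

Write $S^{\rm opt}$ for the set of global solutions of (2), and $S^{\rm opt}(\alpha)$ for that of (3). This setting includes the one in [7], where $S_1$ and $S_2$ are also assumed closed.

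**THEOREM 2.1.** *Assume that $S_1\cap S_2\neq\emptyset$, and let $S_0\subseteq S_1$ be a finite set such that $S_0(\alpha)\equiv S_0\cap S^{\rm opt}(\alpha)$ is nonempty for every $\alpha>0$. Then there is $\bar\alpha>0$ such that*

$$
S^{\rm opt}(\alpha)=S^{\rm opt}\neq\emptyset\qquad\text{for all }\alpha\ge\bar\alpha.
$$

*In particular, $S_0(\alpha)\subseteq S^{\rm opt}\subseteq S^{\rm opt}(\alpha)$ and $S_0(\alpha)=S_0\cap S^{\rm opt}$ for these $\alpha$.*

*Proof.* Since $S_0$ is finite, some point $z$ lies in $S^{\rm opt}(k)$ for infinitely many positive integers $k$. Take $v\in S_1\cap S_2$. Then $\psi(z)+k\beta(z)\le\psi(v)$ for all these $k$, so $\beta(z)=0$.

Fix one such $k$ and let $\alpha>k$. For every $u\in S_1$,

$$
P_\alpha(u)=P_k(u)+(\alpha-k)\beta(u)\ \ge\ \psi(z)+(\alpha-k)\beta(u).\tag{4}
$$

As $P_\alpha(z)=\psi(z)$, the minimum of $P_\alpha$ on $S_1$ is attained at $z$, and it is attained only where $\beta=0$, that is, in $S_1\cap S_2$. On that set $P_\alpha=\psi$. Hence $S^{\rm opt}(\alpha)=S^{\rm opt}\ni z$, and we may take $\bar\alpha=k+1$. □

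The proof in [7] has three main stages. It first checks that a feasible minimizer of (3) solves (2). It then excludes a sequence of infeasible minimizers in $S_0$ by contradiction, using uniform lower bounds on $\beta$ and $\psi$ along the sequence. Finally, it proves $S^{\rm opt}\subseteq S^{\rm opt}(\alpha)$ by a separate chain of inequalities. In the proof above, feasibility has to be established for just one point, so no uniform bounds are needed. Inequality (4) then excludes every infeasible point, whether or not it lies in $S_0$, and both inclusions come at once.

The individual ideas have precedents. Bradley, Mangasarian and Rosen [1] select a vertex that is optimal for an unbounded sequence of values of a smoothing parameter. The feasibility of a point that remains a minimizer as the penalty parameter grows is a classical observation; see Han and Mangasarian [4]. Raising the parameter to remove infeasible minimizers is also standard; see Clarke [2, Proposition 2.4.3] and Dolgopolik [3, Section 3.1]. Our contribution is to combine these ideas so that they replace the whole argument of [7] and strengthen its conclusion.

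Inequality (4) also identifies the exact range of parameters. Let $\psi_{\min}$ be the optimal value of (2), and put

$$
\alpha^*\equiv\max\left(\{0\}\cup\left\{\frac{\psi_{\min}-\psi(u)}{\beta(u)}:u\in S_0\setminus S_2\right\}\right).
$$

This is the usual expression for the least exact penalty parameter (see [3]), restricted to $S_0$.

**PROPOSITION 2.2.** *Under the hypotheses of Theorem 2.1, a parameter $\alpha>0$ satisfies $S^{\rm opt}(\alpha)=S^{\rm opt}$ if and only if $\alpha>\alpha^*$.*

*Proof.* If $\alpha>\alpha^*$, choose a real $k$ with $\alpha^*<k<\alpha$. Then $P_k\ge\psi_{\min}$ on $S_0$, and hence on $S_1$, because $S_0(k)\neq\emptyset$. So (4) holds with any $z\in S^{\rm opt}$, and the solution sets agree as before.

If $0<\alpha\le\alpha^*$, some $u\in S_0\setminus S_2$ has $P_\alpha(u)\le\psi_{\min}$. This infeasible point is at least as good in (3) as the points of $S^{\rm opt}$, so the solution sets differ. □

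**3. Consequences for Complementarity Constraints.** Dropping the condition $y^Tw=0$ from (1) leaves the polyhedron

$$
V\equiv\{(x,y,w):(x,y)\in W,\ y\ge0,\ w=q+Nx+My\ge0\}.
$$

We regard solutions of (1) as triples $(x,y,w)$ and, following [7], use the penalized objective

$$
\theta_\alpha(x,y,w)\equiv f(x,y)+\alpha\sum_{i=1}^m\min(y_i,w_i).
$$

To verify the hypothesis of Theorem 2.1 we need one standard fact [8, Corollary 32.3.4]. If a real-valued concave function is bounded below on a nonempty polyhedron containing no lines, then it attains its minimum there at one of the finitely many vertices.

**PROPOSITION 3.1.** *Suppose that (1) is feasible, that $W$ contains no lines, and that $f$ is concave and bounded below on $V$. Then (1) has a global solution. For all sufficiently large $\alpha$, its global solutions are exactly the global minimizers of $\theta_\alpha$ on $V$.*

*Proof.* The nonempty polyhedron $V$ lies in an injective affine image of $W$, so it contains no lines. On $V$, the concave function $\beta=\sum_i\min(y_i,w_i)$ is nonnegative and vanishes exactly when $y^Tw=0$. For each $\alpha>0$, therefore, $\theta_\alpha$ is concave and bounded below on $V$, and it has a minimizing vertex. Apply Theorem 2.1 with $\psi=f$, $S_1=V$, $S_2=\{(x,y,w):y^Tw=0\}$, and $S_0$ the vertex set of $V$. □

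The minima in $\theta_\alpha$ can be replaced by bilinear terms, again as in [7]. Let $T\equiv\{(r,s)\in\mathbb R^{2m}_+:r_i+s_i=1\text{ for all }i\}$ and

$$
\phi_\alpha(x,y,w,r,s)\equiv f(x,y)+\alpha(r^Ty+s^Tw).
$$

**PROPOSITION 3.2.** *Assume the hypotheses of Proposition 3.1, and let $\alpha$ be sufficiently large. A point of $V\times T$ minimizes $\phi_\alpha$ on that set if and only if $(x,y,w)$ is a global solution of (1) and $r^Ty+s^Tw=0$.*

*Proof.* For fixed $(x,y,w)$, the minimum of $\phi_\alpha$ over $T$ is $\theta_\alpha(x,y,w)$. Thus a point minimizes $\phi_\alpha$ exactly when $(x,y,w)$ minimizes $\theta_\alpha$ on $V$ and $r^Ty+s^Tw=\sum_i\min(y_i,w_i)$. By Proposition 3.1, the first condition says that $(x,y,w)$ solves (1), and the sum is then zero. □

The same theorem covers complementarity among several blocks of variables.

**PROPOSITION 3.3.** *Let $S_1=\Omega_1\times\cdots\times\Omega_p$, where each $\Omega_i\subseteq\mathbb R^m_+$ is a polytope, and let $\psi$ be concave in each block $u^i$ separately. Put $\beta(u)=\sum_{i<j}(u^i)^Tu^j$ and $S_2=\{u:\beta(u)=0\}$. If $S_1\cap S_2\ne\emptyset$, then $S^{\rm opt}(\alpha)=S^{\rm opt}\neq\emptyset$ for all sufficiently large $\alpha$.*

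*Proof.* The function $P_\alpha$ is concave in each block. Starting from any point of $S_1$, we can therefore replace the blocks by vertices, one at a time, without increasing $P_\alpha$. Hence Theorem 2.1 applies with $S_0$ the product of the vertex sets. □

We close by comparing these statements with their predecessors. Propositions 3.1 and 3.2 remove the restriction to extreme points from the converse assertions in the corresponding propositions of [7]. Those propositions are stated with the hypothesis $V\neq\emptyset$, which has to be read as feasibility of (1). Indeed, for $n=m=1$, $W=\{(0,1)\}$, $q=1$ and $N=M=0$, the set $V$ is nonempty but (1) is infeasible.

For multi-affine $\psi$, Proposition 3.3 is the main result of Hu and Liu [5, Theorem 3]. Their proof begins with the same contradiction argument as [7]. It then reaches the minimizers that are not vertices through a lemma on optimal faces and an induction on the number of blocks that are not vertices. The proof of Theorem 2.1 replaces all three steps.
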